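\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\widehat\phi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{Mean Squared Errors in Heteroscedastic Nested Error\\ Regression Models: A Leave-One-Out Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a small area predictor is usually measured by its mean squared error (MSE).
For nested error regression models with variance functions and unspecified distributions, Sugasawa and Kubokawa gave a second-order approximation to the MSE of the empirical best linear unbiased predictor, and a second-order unbiased estimator of this MSE.
This article gives a short proof of both results.
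The difficult cross term is exactly zero when the variances are estimated without the target cluster, so its value follows from a first-order comparison of two estimates.
No conditional bias or conditional covariance of an estimator has to be expanded.
The proof uses eight moments and improves the remainder in the approximation from $o(m^{-1})$ to $O(m^{-3/2})$, where $m$ is the number of clusters.
Three of the original formulas need correction, and the variance estimator must be kept in a parameter space; examples show why.

\medskip\noindent
{\it keywords and phrases}: empirical best linear unbiased predictor; fourth cumulant; leave-one-out; mean squared error; small area estimation; variance function
\end{abstract}

\section{Introduction}

In small area estimation, the few observations from one area are combined with those from other areas through a mixed model.
For unit-level data the usual choice is the nested error regression model of Battese, Harter and Fuller (1988), together with the empirical best linear unbiased predictor (EBLUP).
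The mean squared error (MSE) of the EBLUP consists of the risk with known parameters, the cost of estimating them, and a cross term.
Under normality the cross term vanishes (Kackar and Harville, 1984), and second-order approximations and estimators of the MSE were obtained by Prasad and Rao (1990) and Das, Jiang and Rao (2004).

Without normality, the cross term is as large as the cost of estimation.
It was evaluated for area-level models by Lahiri and Rao (1995) and Chen, Lahiri and Rao (2025).
Hall and Maiti (2006) treated nested error models whose error variances are known up to a common factor, and used the bootstrap in place of explicit formulas.
Sugasawa and Kubokawa (2017), referred to as SK, introduced the heteroscedastic nested error regression (HNER) model with variance functions.
Their main result, stated as their Theorems 3 and 4, is an explicit second-order approximation to the MSE with a second-order unbiased estimator.
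Their proof, the only one we know, expands all the parameter estimators to second order, derives their biases and covariances conditionally on the target cluster, and inserts these into a second-order expansion of the predictor.

In this paper, we replace those steps by two observations.
First, the error of the best linear predictor is orthogonal to all affine functions of the observations in the target cluster.
The EBLUP becomes such a function when the variances are estimated from the other clusters.
Hence the cross term comes entirely from the effect of one cluster on the variance estimator, and a linear approximation to that effect is enough.
Second, the variance estimator solves an equation $H(\ph)=Q$, where $H$ is nonrandom and $Q$ is a vector of quadratic forms.
Any smooth function of the parameter is a linear combination of the coordinates of $H$ plus a function that is stationary at the true value.
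This decomposition gives both the linear approximation and the bias correction.

The tools have precedents.
Deleting one area was used by Jiang and Lahiri (2001) and Jiang, Lahiri and Wan (2002) for empirical best predictors, which have no cross term; here it serves to evaluate that term.
The decomposition is the Lagrange multiplier device, and finding a bias from the expectation of an estimating equation is classical (Cox and Snell, 1968).
Estimating equations in trace form, and fourth-moment identities like ours, appear in Kubokawa, Sugasawa, Tamae and Chaudhuri (2021).
Apart from textbook facts, we use only the Marcinkiewicz--Zygmund inequality.

We prove the result of SK in corrected form, because it is false as printed: three formulas contain errors, and without a restriction on the variance estimates the MSE can be infinite.
We also state some regularity conditions that SK use tacitly.
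All references to SK, including the corrections, are to the arXiv version.

Section \ref{sec:model} describes the model and the estimators and states two lemmas.
Section \ref{sec:mse} states the theorems, and Section \ref{sec:comp} lists the differences from the original statements.
The proofs are in the Appendix.

\section{HNER Models and Moment Estimators}\label{sec:model}

\subsection{Model settings}

For clusters $k=1,\ldots,m$ and units $j=1,\ldots,n_k$, let
$$
y_{kj}=x_{kj}'\beta+e_{kj},\qquad e_{kj}=v_k+\ep_{kj}.
$$
The $v_k$ and $\ep_{kj}$ are independent and centered, with
$$
Ev_k^2=\tau^2,\quad E\ep_{kj}^2=\sigma_{kj}^2=\sigma^2(z_{kj}'\gamma),\quad
Ev_k^4=\nu=\kappa_v\tau^4,\quad E\ep_{kj}^4=\kappa_\ep\sigma_{kj}^4 .
$$
The covariates $x_{kj}\in\mathbb R^p$ and $z_{kj}\in\mathbb R^q$ and the function $\sigma^2:\mathbb R\to[0,\infty)$ are known.
Stacking the units gives $y_k=X_k\beta+e_k$ with covariance $\Sigma_k=\tau^2\mathbf 1\mathbf 1'+\diag_j(\sigma_{kj}^2)$.
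Stacking the clusters gives $y=X\beta+e$, of length $N=\sum_kn_k$, with block diagonal covariance $\Sigma$.

Put $\phi=(\gamma',\tau^2)'$.
Quantities depending on $\phi$ are regarded as functions, such as $\Sigma(t)$, of a generic parameter $t$.
\emph{A function or derivative written without its argument is evaluated at the true value $\phi$.}
We write $|\cdot|$ for the Euclidean or operator norm, $\|U\|_a=(E|U|^a)^{1/a}$, and $\col_r(u_r)=(u_1,\ldots,u_{q+1})'$.

\subsection{Estimation}

Let $P=X(X'X)^{-1}X'$, $M=I-P$ and $\Pi_k=I-n_k^{-1}\mathbf 1\mathbf 1'$.
Let $A_r$ be block diagonal with blocks
$$
A_{kr}=\Pi_k\diag_j(z_{kjr})\Pi_k\quad(r\le q),\qquad A_{k,q+1}=I .
$$
For $r\le q$ we have $A_{kr}\mathbf 1=0$, and the $j$-th diagonal entry of $A_{kr}$ is the $r$-th coordinate of
$$
\tilde z_{kj}=(1-2n_k^{-1})z_{kj}+n_k^{-2}\textstyle\sum_hz_{kh}.
$$
Thus the moment equations (6) and (7) of SK read
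\begin{equation}\label{ee}
H(\ph)=Q,\qquad H(t)=m^{-1}\col_r[\tr\{A_r\Sigma(t)\}],\qquad Q=m^{-1}\col_r(y'MA_rMy).
\end{equation}
We fix a parameter space $\Phi$ and let $\ph$ be the root of (\ref{ee}) in $\Phi$.
If there is none, $\ph$ is any point of $\Phi$ chosen measurably from the data.
The regression coefficients are estimated by $\widehat\beta=K(\ph)y$, where
$$
V=(X'\Sigma^{-1}X)^{-1},\qquad K=VX'\Sigma^{-1}=(K_1,\ldots,K_m),\qquad K_k=VX_k'\Sigma_k^{-1}.
$$

\subsection{Large sample properties}

We let $m\to\infty$ along one sequence of clusters, with $p$, $q$ and a target cluster $i$ fixed.
The letter $C$ and the constants in $O(\cdot)$ are nonrandom and do not depend on $m$ or $k$, and $m$ is taken large.

\medskip\noindent{\bf Assumption (B)}
\begin{itemize}
\item[(B1)] The $n_k$ and $z_{kj}$ are bounded, and only finitely many $n_k$ equal one.
\item[(B2)] The matrix $m^{-1}X'X$ has a nonsingular limit.
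\item[(B3)] The moments $Ev_k^8$ and $E\ep_{kj}^8$ are bounded.
\item[(B4)] The set $\Phi\subset\mathbb R^q\times[0,\infty)$ is compact and convex, with $\phi$ in its interior.
The function $\sigma^2$ is twice differentiable.
Its value, its reciprocal and its first two derivatives at $z_{kj}'\gamma$ are bounded uniformly over $k$, $j$ and $\Phi$.
\item[(B5)] $|t-s|\le C|H(t)-H(s)|$ for $s,t\in\Phi$.
\end{itemize}

Condition (B5) makes the root unique and bounds the inverse $G(t)=\dot H(t)^{-1}$ of the Jacobian of $H$.
Section \ref{sec:comp} relates these conditions to those of SK.
The influence functions and the asymptotic covariance matrix of $\ph$ are
$$
\psi_k=G\col_r\{e_k'A_{kr}e_k-\tr(A_{kr}\Sigma_k)\},\qquad \Omega=m^{-2}\sum_{k}E[\psi_k\psi_k'].
$$

Put $\Delta=Q-H(\phi)$.
Let $Q^\circ$, $\Delta^\circ$ and $\ph^\circ$ be the values of $Q$, $\Delta$ and $\ph$ when $e_i$ is replaced by zero.
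They are independent of $v_i$ and the $\ep_{ij}$.
The first lemma gives the moment bounds, and the second is deterministic.

\begin{lem}\label{lem:mom}
Under Assumption {\rm (B)}, for every nonrandom vector $u$,
$$
\|u'e\|_8\le C|u|,\qquad \|\Delta\|_4\le Cm^{-1/2},\qquad \|Q-Q^\circ\|_4\le Cm^{-1}.
$$
Moreover, $E[UU']=\Omega+O(m^{-3/2})$ whenever $\|U-G\Delta\|_2=O(m^{-1})$.
\end{lem}

\begin{lem}\label{lem:det}
Under Assumption {\rm (B)}, for every value of the data,
\begin{equation}\label{root}
|\ph-\phi|\le C|\Delta|,\qquad |H(\ph)-Q|\le C\min(|\Delta|^2,|\Delta|^3).
\end{equation}
Let $f$ be a real function whose first two derivatives are bounded by $L$ on $\Phi$, and put $f^*(t)=f(t)-\nabla f(\phi)'GH(t)$.
Then, for $s,t\in\Phi$,
\begin{align}
|f^*(t)-f^*(s)|&\le CL|t-s|\,(|t-\phi|+|s-\phi|),\label{flat}\\
f(\ph)&=f(\phi)+\nabla f(\phi)'G\Delta+O(L|\Delta|^2).\label{lin}
\end{align}
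\end{lem}

\section{Prediction and Mean Squared Errors}\label{sec:mse}

\subsection{Empirical predictor}

The target is $\mu_i=c_i'\beta+v_i$ for a fixed vector $c_i$.
Put
$$
\eta=1+\tau^2\sum_j\sigma_{ij}^{-2},\qquad \lambda_j=\tau^2\sigma_{ij}^{-2}\eta^{-1},\qquad
\lambda=(\lambda_1,\ldots,\lambda_{n_i})',\qquad d=c_i-X_i'\lambda .
$$
The EBLUP and its MSE are
$$
\widehat\mu_i=c_i'\widehat\beta+\lambda(\ph)'(y_i-X_i\widehat\beta),\qquad {\rm MSE}_i=E(\widehat\mu_i-\mu_i)^2 .
$$
With known parameters the prediction error would be $w=\lambda'e_i-v_i$.
Since $\Sigma_i\lambda=\tau^2\mathbf 1$,
\begin{equation}\label{orth}
Ew=0,\qquad E[we_i]=0,\qquad Ew^2=\tau^2\eta^{-1}\equiv R_1 .
\end{equation}

\subsection{Second-order approximation}

Let $\Lambda$ be the Jacobian of $\lambda$.
Its rows are $\nabla\lambda_j'=\eta^{-2}\sigma_{ij}^{-2}(\delta_j',1)$, where
$$
\delta_j=\tau^4\sum_h\sigma_{ih}^{-4}\frac{\partial\sigma_{ih}^2}{\partial\gamma}-\tau^2\eta\,\sigma_{ij}^{-2}\frac{\partial\sigma_{ij}^2}{\partial\gamma}.
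$$
Define
\begin{gather*}
R_2=d'Vd+\tr(\Lambda'\Sigma_i\Lambda\Omega),\qquad R_3=m^{-1}\sum_j\nabla\lambda_j'G\zeta_j,\\
\zeta_j=\frac1\eta\left\{(\kappa_\ep-3)\tau^2\sigma_{ij}^2\binom{\tilde z_{ij}}{1}-(\nu-3\tau^4)\binom{0}{n_i}\right\}.
\end{gather*}
Both $R_2$ and $R_3$ are $O(m^{-1})$.
Multiplied out, $R_2$ is the term $R_{2i}$ of SK, and $R_3$ is the corrected form of their $R_{31i}$.

\begin{thm}\label{thm:mse}
Under Assumption {\rm (B)},
$$
{\rm MSE}_i=R_1+R_2+2R_3+O(m^{-3/2}).
$$
\end{thm}

\subsection{Analytical estimator}

The second-order bias of $R_1(\ph)$ will be shown to be
\begin{equation}\label{bias}
B=\nabla R_1'b+\tfrac12\tr(\nabla^2R_1\,\Omega),\qquad
b=G\col_r\big[m^{-1}\tr\{(MA_rM-A_r)\Sigma\}-\tfrac12\tr(\nabla^2H_r\,\Omega)\big].
\end{equation}
It remains to estimate $W=R_2+2R_3-B$.
This is an affine function of $(\Omega,V,\kappa_\ep,\nu)$ whose coefficients are known functions of $\phi$.
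Expanding fourth powers gives
\begin{equation}\label{four}
E\sum_j(\Pi_ke_k)_j^4=\kappa_\ep\alpha_{1k}+\alpha_{2k},\qquad
Ee_{kj}^4=\nu+6\tau^2\sigma_{kj}^2+\kappa_\ep\sigma_{kj}^4,
\end{equation}
where
$$
\alpha_{1k}=\frac{(n_k-1)^4+n_k-1}{n_k^4}\sum_h\sigma_{kh}^4,\qquad
\alpha_{2k}=3\,\frac{2n_k-3}{n_k^3}\sum_{h\ne l}\sigma_{kh}^2\sigma_{kl}^2 .
$$
The two fractions are $\sum_j(\Pi_k)_{jh}^4$ and $\sum_j(\Pi_k)_{jh}^2(\Pi_k)_{jl}^2$.
Following SK, we use the residuals $\widehat e=y-X\widehat\beta$ and $\check e=My$ and set
\begin{align*}
\widehat\Omega&=m^{-2}\sum_k\widehat\psi_k\widehat\psi_k',&
\widehat\kappa_\ep&=\frac{\sum_k\{\sum_j(\Pi_k\widehat e_k)_j^4-\alpha_{2k}(\ph)\}}{\sum_k\alpha_{1k}(\ph)},\\
\widehat V&=\sum_kK_k(\ph)\widehat e_k\widehat e_k'K_k(\ph)',&
\widehat\nu&=\frac1N\sum_{k,j}\big(\check e_{kj}^4-6\widehat\tau^2\widehat\sigma_{kj}^2-\widehat\kappa_\ep\widehat\sigma_{kj}^4\big).
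\end{align*}
Here $\widehat\sigma_{kj}^2=\sigma_{kj}^2(\ph)$, and $\widehat\psi_k$ is $\psi_k$ with $(\ph,\widehat e_k)$ in place of $(\phi,e_k)$.
Let $\widehat W$ be the result of substituting $\ph$ and these four estimators into $W$.

\begin{thm}\label{thm:est}
Suppose that Assumption {\rm (B)} holds and that the second derivative of $\sigma^2$ is continuous.
Then $\widehat{\rm MSE}_i=R_1(\ph)+\widehat W$ satisfies
$$
E[\widehat{\rm MSE}_i]={\rm MSE}_i+o(m^{-1}).
$$
\end{thm}

\section{Comparison with the Original Statements}\label{sec:comp}

Nothing in this section is used in the proofs.

\subsection{Regularity conditions}

Conditions (B1)--(B4) come from Assumption (A) of SK, with eight moments in place of $8+c$ and with the moment bounds read as uniform.
We have made four further conditions explicit.

\begin{itemize}
\item[(a)] \emph{Positivity of $\tau^2$.} The formulas of SK divide by $\tau^2$.

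\item[(b)] \emph{Boundedness of the $z_{kj}$.}
SK treat averages of cubic expressions in $z_{kj}$ as bounded.
In all their examples $\sigma^2(x)$ is $x^2$ or $\exp x$, and then boundedness follows from their (A5).

\item[(c)] \emph{Continuity of the second derivative of $\sigma^2$}, for Theorem \ref{thm:est} only.
Appendix A6 of SK uses third derivatives.

\item[(d)] \emph{Identifiability.}
In the notation of SK's (10),
$$
\dot H=\frac1m\begin{pmatrix}T_2^{-1}&0\\T_1'&N\end{pmatrix},
$$
so the bound $T_2=O(m^{-1})$, which they use throughout, says that $G$ is bounded.
Then $|G\dot H(t)-I|\le1/2$ on a small fixed ball about $\phi$, and (B5) holds on that ball.
The bound has to be assumed.
If $n_k=2$, $z_{k1}=(1,1)'$ and $z_{k2}=(1,-1)'$ for all $k$, then $\tilde z_{kj}=(1/2,0)'$ and $T_2$ does not exist.
\end{itemize}

SK replace $m\Omega$ and $mV$ by their limits.
When the limits exist, this changes the formulas by $o(m^{-1})$.

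\subsection{The parameter space}

Take $x_{kj}=z_{kj}=c_i=1$, $\sigma^2(x)=\exp x$ and normal distributions.
Let $n_k$ alternate between $2$ and $3$, with $n_i=3$ and $m\ge4$.
The unrestricted root of (\ref{ee}) makes $\widehat\sigma^2$ the within-cluster mean square.
With $S$ the between-cluster sum of squares, it gives
$$
\widehat\mu_i=\bar y_i-\frac{\widehat\sigma^2(\bar y_i-\widehat\beta)}{\widehat\sigma^2+3\widehat\tau^2},\qquad
\widehat\sigma^2+3\widehat\tau^2=\frac{3S-(3m-N)\widehat\sigma^2}{N}.
$$
Given all $v_k$ and all cluster means $\bar y_k$, the variable $\widehat\sigma^2$ has a positive continuous density on $(0,\infty)$.
As $\widehat\sigma^2+3\widehat\tau^2\to0$, the estimator $\widehat\beta$ tends to the mean of the clusters of size three, which almost surely differs from $\bar y_i$.
So $\widehat\mu_i$ has a pole in $\widehat\sigma^2$, and ${\rm MSE}_i=\infty$.

Some restriction is therefore necessary; Hall and Maiti (2006) also truncate their variance estimators.
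Ours acts only on an event of probability $O(m^{-2})$ (see A.3).
By H\"older's inequality, Theorem \ref{thm:mse} with remainder $o(m^{-1})$ also holds for any other definition of the predictor on that event, provided it has bounded moments of some order greater than four.

\subsection{The corrected formulas}

For the numerical comparisons, take the preceding model with all $n_k=2$, $\gamma=0$ and $\tau^2=1$, and allow non-normal errors.

\begin{itemize}
\item[(a)] In SK's (20), the inverse matrix in the first line should be $(N/m)T_2$, and the factor $n_i^{-2}(n_i-1)^2z_{ij}$ in their $M_{2ij}$ should be $\tilde z_{ij}$.
With these changes their $R_{31i}$ equals $R_3$.
In the example, $R_3=-(\kappa_\ep-3)/(27m)$, whereas the printed formula gives $(\kappa_\ep-3)/(72m)$.

\item[(b)] In SK's (12) for $b_\gamma$, the terms containing $V_{\rm OLS}$ and $\Omega_{\gamma\gamma}$ lack the Taylor factor $1/2$.
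In the latter term, the leading $z_{kj}$ and $\tilde z_{kj}$ must also be interchanged.
With these changes their $B_i$ equals $B$.
In the example with normal errors, the unrestricted $\widehat\gamma$ is distributed as $\log(\chi_m^2/m)$ and has mean $-1/m+O(m^{-2})$.
This agrees with (\ref{bias}), whereas the printed formula gives $-2/m$.

\item[(c)] In SK's estimator of $\kappa_\ep$, the denominator should be $\sum_k\alpha_{1k}(\ph)$.
In the example the fraction in $\alpha_{1k}$ is $1/8$, whereas the printed coefficient is zero.
\end{itemize}

\section{Concluding Remarks}

The cross term of the MSE is a fourth cumulant, produced by the influence of the target cluster on the variance estimator.
Isolating this influence removes the need for the conditional expansions in Corollary 1 and Theorem 2 of SK, for the bias of $\widehat\beta$, and for their remainder $R_{32i}$.
It also explains why skewness does not enter the result: to the required order, the influence is a quadratic form in $e_i$, and it is multiplied by two linear forms.

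\bigskip
\begin{center}{\bf Appendix}\end{center}

\noindent{\bf A.1. Preliminaries.}\ \
By (B1) and (B4), the block diagonal matrices $A_r$, $\Sigma(t)$ and $\Sigma(t)^{-1}$ are bounded on $\Phi$, and so are the first two derivatives of $\Sigma(t)$.
By (B2), $|X|=O(m^{1/2})$ and $|V(t)|=O(m^{-1})$.
The rules for differentiating products and inverses now show that
\begin{equation}\label{smooth}
H,\ \lambda,\ d,\ R_1,\ mV,\ m^{1/2}K\ \text{ and their first two derivatives are bounded on }\Phi .
\end{equation}
The inequality of Marcinkiewicz and Zygmund (1937), combined with Minkowski's inequality, gives
\begin{equation}\label{MZ}
\Big\|\sum_k\xi_k\Big\|_a^2\le C_a\sum_k\|\xi_k\|_a^2\qquad(a\ge2)
\end{equation}
for independent centered random variables $\xi_k$, where $C_a$ depends only on $a$.

\bigskip\noindent{\bf A.2. Proof of Lemma \ref{lem:mom}.}\ \
Let $\bar Q=m^{-1}\col_r(e'A_re)$.
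Applied to sums over clusters, (\ref{MZ}) gives $\|u'e\|_8\le C|u|$ and $\|\bar Q-H(\phi)\|_4\le Cm^{-1/2}$.

Since $My=Me$, both $m(Q_r-\bar Q_r)$ and $m(Q_r-Q_r^\circ)$ are quadratic forms in $e$.
Their matrices have bounded norm, and ranks at most $2p$ and $2n_i$, respectively.
By the spectral theorem, each form is a sum of boundedly many terms $\pm(u'e)^2$ with $|u|\le C$.
Hence $\|Q-\bar Q\|_4+\|Q-Q^\circ\|_4\le C/m$, and the bound on $\Delta$ follows.

Finally, $\bar U=G\{\bar Q-H(\phi)\}=m^{-1}\sum_k\psi_k$ satisfies $E[\bar U\bar U']=\Omega=O(m^{-1})$ and $\|U-\bar U\|_2=O(m^{-1})$.
The last claim follows by the Cauchy--Schwarz inequality. \qed

\bigskip\noindent{\bf A.3. Proof of Lemma \ref{lem:det}.}\ \
Let $t$ minimize $|H(t)-Q|^2$ over $\Phi$.
Then $|H(t)-H(\phi)|\le2|\Delta|$, so $|t-\phi|\le C|\Delta|$ by (B5).
Thus there is a constant $c>0$ such that $t$ is an interior point whenever $|\Delta|<c$.
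In that case $\dot H(t)'\{H(t)-Q\}=0$, so $H(t)=Q$ and $\ph=t$, which gives (\ref{root}).
If $|\Delta|\ge c$, both left sides in (\ref{root}) are at most $C+|\Delta|$, and (\ref{root}) again holds.
(By Lemma \ref{lem:mom}, this case has probability $O(m^{-2})$.)

The gradient of $f^*$ vanishes at $\phi$ and its Hessian is $O(L)$, so $|\nabla f^*(t)|\le CL|t-\phi|$.
This gives (\ref{flat}).
Taking $(t,s)=(\ph,\phi)$ and using (\ref{root}) gives (\ref{lin}). \qed

\bigskip\noindent{\bf A.4. Proof of Theorem \ref{thm:mse}.}\ \
Since $\widehat\beta-\beta=K(\ph)e$, we have
$$
\widehat\mu_i-\mu_i=w+D(\ph),\qquad D(t)=\{\lambda(t)-\lambda\}'e_i+g(t),\qquad g(t)=d(t)'K(t)e .
$$
At the true value, $D=g$ and $\nabla D=\Lambda'e_i+\nabla g$.
Put
$$
L=1+|v_i|+|e_i|+m^{-1/2}|e|,\qquad
\rho=|\Delta|+|\Delta^\circ|+|Q-Q^\circ|^{1/2}+|g|+|\nabla g| .
$$
By (\ref{smooth}), $w$, $D(t)$ and the first two derivatives of $D(t)$ are $O(L)$ on $\Phi$.
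We have $\|L\|_8\le C$ by (B3), and $\|\rho\|_4\le Cm^{-1/2}$ by Lemma \ref{lem:mom} and (\ref{smooth}).
H\"older's inequality therefore gives the bound that controls the random remainders below:
\begin{equation}\label{holder}
E[L^2\rho^3]\le\|L\|_8^2\,\|\rho\|_4^3=O(m^{-3/2}).
\end{equation}

\emph{The squared term.}
Let $D_0=g+e_i'\Lambda G\Delta^\circ$.
By (\ref{lin}), $D(\ph)=D_0+O(L\rho^2)$, and by (\ref{root}) both $D(\ph)$ and $D_0$ are $O(L\rho)$.
Hence $D(\ph)^2=D_0^2+O(L^2\rho^3)$.
Since $e_i$ is centered and independent of the other clusters,
$$
ED_0^2=d'Vd+\tr\{\Lambda'\Sigma_i\Lambda\,E[G\Delta^\circ(G\Delta^\circ)']\}+2d'VX_i'\Lambda G\,E\Delta^\circ .
$$
The last term is $O(m^{-3/2})$.
Lemma \ref{lem:mom} with $U=G\Delta^\circ$, together with (\ref{holder}), yields
\begin{equation}\label{sq}
E[D(\ph)^2]=R_2+O(m^{-3/2}).
\end{equation}

\emph{The cross term.}
Given the other clusters, $\ph^\circ$ is constant and $D(\ph^\circ)$ is affine in $e_i$.
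By (\ref{orth}),
$$
E[wD(\ph^\circ)]=0 .
$$
Apply (\ref{root}) to both data sets.
It shows that $H(\ph)-H(\ph^\circ)$ differs from $Q-Q^\circ$ by at most $C\min(\rho^2,\rho^3)$, and so $|\ph-\ph^\circ|\le C\rho^2$ by (B5).
Now (\ref{flat}), with $f=D$ and $(t,s)=(\ph,\ph^\circ)$, gives
$$
D(\ph)-D(\ph^\circ)=\nabla D'G(Q-Q^\circ)+O(L\rho^3)=e_i'\Lambda G(Q-Q^\circ)+O(L\rho^3).
$$
Multiplying by $w$ and using (\ref{holder}), we obtain
\begin{equation}\label{cross}
E[wD(\ph)]=\sum_j\nabla\lambda_j'G\,E[we_{ij}(Q-Q^\circ)]+O(m^{-3/2}).
\end{equation}

The terms of $Q-Q^\circ$ that involve another cluster are linear in its errors, so they contribute nothing to this expectation.
The rest of $m(Q_r-Q_r^\circ)$ is the quadratic form in $e_i$ given by the $i$-th diagonal block of $MA_rM$.
That block is $A_{ir}+O(m^{-1/2})$, because the rows $X_i(X'X)^{-1}X'$ of $P$ have norm $O(m^{-1/2})$.

By (\ref{orth}), $E[we_{ij}e_{ih}e_{il}]$ equals the joint cumulant of its four factors.
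Cumulants add over independent summands, and $w=\sum_h\lambda_h\ep_{ih}-\eta^{-1}v_i$.
Hence
$$
E[we_{ij}e_{ih}e_{il}]=\eta^{-1}\{(\kappa_\ep-3)\tau^2\sigma_{ij}^2\,1_{\{j=h=l\}}-(\nu-3\tau^4)\}.
$$
Summing against $(A_{ir})_{hl}$ gives $\col_r(E[we_{ij}\,e_i'A_{ir}e_i])=\zeta_j$.
Thus (\ref{cross}) equals $R_3+O(m^{-3/2})$.
Together with (\ref{orth}) and (\ref{sq}), this proves the theorem. \qed

\bigskip\noindent{\bf A.5. Proof of Theorem \ref{thm:est}.}\ \
By Theorem \ref{thm:mse}, it suffices to show that $ER_1(\ph)=R_1+B+o(m^{-1})$ and $E\widehat W=W+o(m^{-1})$.
The arguments $z_{kj}'\gamma$ stay in a compact interval, so $\nabla^2H_r(t)$ and $\nabla^2R_1(t)$ have a bounded modulus of continuity on $\Phi$ that does not depend on $m$.
We write $\omega$ for any such modulus evaluated at $|\ph-\phi|$.
Since $\ph\to\phi$ in probability, $\|\omega\|_2\to0$.

\emph{The bias of $R_1(\ph)$.}
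The function $R_1^*$ of Lemma \ref{lem:det} is stationary at $\phi$.
Taylor's theorem and (\ref{root}) give
$$
R_1(\ph)-R_1=\nabla R_1'G\Delta+\tfrac12(\ph-\phi)'\nabla^2R_1^*(\ph-\phi)+O(|\Delta|^3+\omega|\Delta|^2).
$$
The remainder has expectation $o(m^{-1})$.
By (\ref{lin}) for the coordinate functions, Lemma \ref{lem:mom} applies to $U=\ph-\phi$.
Therefore
$$
ER_1(\ph)-R_1=\nabla R_1'G\,E\Delta+\tfrac12\tr(\nabla^2R_1^*\,\Omega)+o(m^{-1}).
$$
This is $B+o(m^{-1})$, because
$$
E\Delta_r=m^{-1}\tr\{(MA_rM-A_r)\Sigma\},\qquad \nabla^2R_1^*=\nabla^2R_1-\sum_r(G'\nabla R_1)_r\nabla^2H_r .
$$

\emph{The expectation of $\widehat W$.}
We first bound $h_k=|\widehat e_k-e_k|+|\check e_k-e_k|$.
Since $K(t)X=I$,
$$
\widehat\beta-\beta=Ke+\{K(\ph)-K\}Me .
$$
The last term is $O(|\ph-\phi|\,Q_{q+1}^{1/2})$ by (\ref{smooth}).
This is $O(|\Delta|)$, because $|\ph-\phi|\le C\min(1,|\Delta|)$ and $Q_{q+1}^{1/2}\le C+|\Delta|$.
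Lemma \ref{lem:mom} now gives $\|\widehat\beta-\beta\|_4\le Cm^{-1/2}$, and the same bound for $(X'X)^{-1}X'e$.
Hence
$$
\max_{k\le m}\|h_k\|_4\le Cm^{-1/2}\max_{k\le m}|X_k|\to0,
$$
where the limit follows from the convergence of $m^{-1}\sum_k\tr(X_k'X_k)$.

Each of $\widehat\Omega$, $\widehat V$, $\widehat\kappa_\ep$ and $\widehat\nu$ is a sum over clusters, and $W$ is affine in the quantities they estimate.
So their definitions give
$$
m\widehat W=\sum_k\pi_kF_k(\ph;\widehat e_k,\check e_k),\qquad \pi_k=\frac{1+|X_k|^2}{m},\qquad \sum_k\pi_k=O(1),
$$
where $F_k(t;\cdot,\cdot)$ is a polynomial of degree at most four.
Its coefficients are bounded and have a modulus of continuity in $t$ that does not depend on $k$ or $m$.
Indeed, besides the functions already bounded in A.1, they involve only $G(t)$, $m/\sum_k\alpha_{1k}(t)$ and $\tr\{(MA_rM-A_r)\Sigma(t)\}$.
These are bounded and Lipschitz: the first by (B5), the second by (B1) and (B4), and the third because $MA_rM-A_r$ has rank at most $2p$.
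Consequently,
$$
E|F_k(\ph;\widehat e_k,\check e_k)-F_k(\phi;e_k,e_k)|
\le C\,E\big[h_k(1+|e_k|+h_k)^3+\omega(1+|e_k|)^4\big]
\le C(\|h_k\|_4+\|\omega\|_2),
$$
which tends to zero uniformly in $k$.

With $(\phi,e,e)$ in place of $(\ph,\widehat e,\check e)$, all four estimators are exactly unbiased, by (\ref{four}), the definition of $\Omega$ and the identity $\sum_kK_k\Sigma_kK_k'=V$.
Thus $\sum_k\pi_kEF_k(\phi;e_k,e_k)=mW$, and $m(E\widehat W-W)\to0$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.} {\bf 83}, 28--36.
\item Chen, S., Lahiri, P. and Rao, J.N.K. (2025). Mean squared prediction error estimators of the empirical best linear unbiased predictor of a small area mean under a semi-parametric Fay-Herriot model. {\it Survey Methodology} {\bf 51}. arXiv:2409.16409.
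\item Cox, D.R. and Snell, E.J. (1968). A general definition of residuals. {\it J. Roy. Statist. Soc. B} {\bf 30}, 248--275.
\item Das, K., Jiang, J. and Rao, J.N.K. (2004). Mean squared error of empirical predictor. {\it Ann. Statist.} {\bf 32}, 818--840.
\item Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. {\it Ann. Statist.} {\bf 34}, 1733--1750.
\item Jiang, J. and Lahiri, P. (2001). Empirical best prediction for small area inference with binary data. {\it Ann. Inst. Statist. Math.} {\bf 53}, 217--243.
\item Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation. {\it Ann. Statist.} {\bf 30}, 1782--1810.
\item Kackar, R.N. and Harville, D.A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. {\it J. Amer. Statist. Assoc.} {\bf 79}, 853--862.
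\item Kubokawa, T., Sugasawa, S., Tamae, H. and Chaudhuri, S. (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.
\item Lahiri, P. and Rao, J.N.K. (1995). Robust estimation of mean squared error of small area estimators. {\it J. Amer. Statist. Assoc.} {\bf 90}, 758--766.
\item Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions ind\'ependantes. {\it Fund. Math.} {\bf 29}, 60--90.
\item Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.} {\bf 85}, 163--171.
\item Sugasawa, S. and Kubokawa, T. (2017). Heteroscedastic nested error regression models with variance functions. {\it Statist. Sinica} {\bf 27}, 1101--1123. arXiv:1505.07369.
\end{list}

\end{document}
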